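# CopyCop Revisited: A Short Proof of Ownership Verification for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a few queries at the stationary points of a GNN expose its copies? Nandakumar and Chakrabarti showed that their CopyCop test separates transformed copies from independently trained models. Their proof estimates a ratio of expectations for each kind of model and then appeals to convergence of the sample ratio. We prove the same theorem without analyzing that ratio of expectations. A copy is compared with the victim one query at a time, by a deterministic inequality. An independent model is handled through the sign of a single mean. The shorter argument also gives explicit error bounds, and it detects all sufficiently accurate copies on one common event.

## 1 Introduction

A Graph Neural Network (GNN) that serves node embeddings can be imitated by anyone who queries it often enough [2]. The imitator can then disguise the copy, called a *surrogate*, by distorting its outputs.

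CopyCop [1] is a test designed for this situation. It perturbs one node's features and measures the relative change in the suspect model's embedding. It adds up these responses at stationary points of the victim, and divides by the corresponding sum at random points. A small ratio indicates a surrogate. The main theorem of that paper [1, Theorem 3.15] says that the verdict is right with high probability. We ask: *how little is needed to prove this?*

The existing proof passes through the population version $\beta_Z$ of the ratio. It estimates the numerator and denominator of $\beta_Z$ for surrogates as the perturbation shrinks. It does so again for independent models. Finally, it applies concentration to both sums and takes their quotient.

### 1.1 Our Contributions

We give a shorter, self-contained proof with the same algorithm, threshold, and hypotheses. These hypotheses include a non-degeneracy condition on the victim that [1] invokes inside its proofs. We list it as an assumption and show that it cannot be dropped.

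The proof rests on two observations. First, a surrogate's response to each query equals the victim's response, up to a bounded factor and a small additive error. So we never take an expectation involving the surrogate. Second, responses are nonnegative. For an independent model, we can therefore discard the stationary points it shares with the victim instead of estimating their contribution. What remains is an inequality with no error term.

Section 2 credits earlier work. Section 3 states the setting and results, and Section 4 compares the two proofs. Section 5 concludes. Appendix A contains complete proofs.

## 2 Related Work

We cover only the work nearest to our argument.

**Watermarks and fingerprints:** PreGIP [3] plants a watermark while a GNN is pretrained. GrOVe [4] leaves the model unchanged and compares embeddings. CREDIT [5] proves error bounds for a different test, based on mutual information and a victim with added Gaussian noise. Perturbations that a model ignores have also been proposed as fingerprints in [6, 7].

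**The analysis of CopyCop:** The model, algorithms, and correctness claims below are due to Nandakumar and Chakrabarti [1], and theirs is the only earlier proof we know. We reuse three of its steps: the norm estimates for a bi-Lipschitz map, the Taylor expansion of the victim, and conditioning on non-stationarity for an independent model. Our contribution is an arrangement of these steps that makes the other estimates unnecessary. We invoke no lemma of [1].

**Ratios of means:** Replacing a question about $E[A]/E[B]$ by one about $E[A-\theta B]$ is Fieller's classical device [8, 9]. Like [1], we use Hoeffding's inequality [10] for concentration.

## 3 Proposed Analysis

Let $\mathcal D$ be a distribution over graphs $(G,X)$ with node features $\mathbf x_i\in\mathbb R^D$. Graphs in its support are *feasible*. A *query tuple* $t=(G,X,i,\mathbf w)$ consists of a feasible graph, a node, and a unit vector in $\mathbb R^D$. We write $\mathcal Q$ for the set of query tuples. The distribution $\mathcal D_{exp}$ on $\mathcal Q$ draws the graph from $\mathcal D$, and then $i$ and $\mathbf w$ uniformly.

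For a GNN $F$, let $\mathbf h_F(t,\tau)$ be the embedding of node $i$ after $\mathbf x_i$ is replaced by $\mathbf x_i+\tau\mathbf w$. Dots denote derivatives in $\tau$. The victim $M$ has embeddings in $\mathbb R^d$. The following is assumed for $F=M$ and for any independently trained model $F=I$.

**Assumption 3.1 (Embedding properties).** There are positive constants $\delta_0\le 1$, $H_F$, $\underline\alpha_F$, and $\overline\alpha_F$ such that, for all $t\in\mathcal Q$ and $|\tau|\le\delta_0$, the embedding is twice differentiable in $\tau$ and
$$\|\ddot{\mathbf h}_F(t,\tau)\|\le H_F,\qquad \underline\alpha_F\le\|\mathbf h_F(t,\tau)\|\le\overline\alpha_F .$$

Fix a step size $0<\delta\le\delta_0$. The suspect model $Z$ is either independent or a surrogate in the following sense.

**Definition 3.2 (Surrogate model).** A GNN $M'$ is a surrogate of $M$ with error $\epsilon$ if its embeddings have the form $\phi(\hat{\mathbf h}_i(G,X))$ on all graphs within $\delta$ of a feasible graph. Here $\phi:\mathbb R^d\to\mathbb R^{d'}$ is a fixed map, and $\hat{\mathbf h}_i(G,X)$ lies within distance $\epsilon$ of the victim's embedding of node $i$.

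**Remark 3.3.** In [1], the norm bounds are stated for feasible graphs but are also applied to perturbed graphs. Assumption 3.1 spells out this use. Remark A.3 covers the narrower reading.

For completeness, we begin with $\epsilon=0$. The main theorem does not depend on this case.

### 3.1 The Perfect Reconstruction Case

**Definition 3.4.** The *stationary points* of $F$ are $\mathcal S(F)=\{t\in\mathcal Q:\dot{\mathbf h}_F(t,0)=\mathbf 0\}$.

**Assumption 3.5 (Idiosyncratic stationary points).** We can sample from a probability measure $\mu_M$ on $\mathcal S(M)$. For some $\gamma_M\in(0,1]$, every independent model $I$ satisfies $\mu_M(t\notin\mathcal S(I))\ge\gamma_M$.

> **Algorithm 1** (special case, from [1])
> 1. Draw independent samples $T$ from $\mu_M$.
> 2. Answer *Surrogate* if $T\subseteq\mathcal S(Z)$, and *Independent* otherwise.

**Theorem 3.6** ([1, Theorem 3.8])**.** *Suppose that $\epsilon=0$, that $\phi$ is differentiable, and that Assumptions 3.1 and 3.5 hold. Then Algorithm 1 errs with probability at most $e^{-2|T|\gamma_M^2}$.*

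The original statement also asks for $\phi$ to be locally invertible, which is not needed.

### 3.2 General Case

When $\epsilon>0$, a surrogate may have no derivatives, so the test uses finite differences.

**Definition 3.7.** The *response* of $F$ at $t\in\mathcal Q$ is
$$q_F(t)=\frac{\|\mathbf h_F(t,\delta)-\mathbf h_F(t,0)\|}{\|\mathbf h_F(t,0)\|}.$$

The transformation may now be nonsmooth, but its distortion must be bounded.

**Assumption 3.8.** We have $\phi(\mathbf 0)=\mathbf 0$. For some $0<c\le C$ and all $\mathbf v_1,\mathbf v_2$,
$$c\|\mathbf v_1-\mathbf v_2\|\le\|\phi(\mathbf v_1)-\phi(\mathbf v_2)\|\le C\|\mathbf v_1-\mathbf v_2\|.$$

The next lemma is all we need to know about a surrogate.

**Lemma 3.9.** *Let $M'$ be a surrogate with $\epsilon\le\underline\alpha_M/2$ that satisfies Assumption 3.8. Put $K=2C/c$ and $\eta=2\epsilon/\underline\alpha_M$. Then, for every $t\in\mathcal Q$,*
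$$\frac{q_M(t)-\eta}{K}\;\le\; q_{M'}(t)\;\le\; K\,\bigl(q_M(t)+\eta\bigr).\tag{1}$$

Thus a surrogate responds weakly where the victim does, and strongly where the victim does. For this to be useful, the victim must respond somewhere.

**Assumption 3.10 (Non-degenerate victim).** $\mathcal D_{exp}(\mathcal S(M))<1$.

This is equivalent to the condition "$u_M>0$" used in the proofs of [1, Lemmas 3.10 and 3.12]. The theorem is false without it (Remark A.1). It says that the constant $u$ below is positive:
$$g(t)=\frac{\|\dot{\mathbf h}_M(t,0)\|}{\|\mathbf h_M(t,0)\|},\qquad u=E_{t\sim\mathcal D_{exp}}\min\{g(t),1\}\in(0,1].$$

The last assumption of [1] says that an independent model has its usual mean response on the stationary points it does not share with the victim.

**Assumption 3.11.** For every independent model $I$, at the step size $\delta$ in use,
$$E_{t\sim\mu_M}\bigl[q_I(t)\mid t\notin\mathcal S(I)\bigr]=E_{t\sim\mathcal D_{exp}}\bigl[q_I(t)\bigr].\tag{2}$$

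We write $m_I$ for this common value, and set $B_I=\sup_t q_I(t)\le2\overline\alpha_I/\underline\alpha_I$.

> **Algorithm 2** (general case, from [1])
> 1. Independently draw $t_1,\dots,t_\ell\sim\mu_M$ and $r_1,\dots,r_\ell\sim\mathcal D_{exp}$.
> 2. Compute $\hat\beta_Z=\sum_j q_Z(t_j)\big/\sum_j q_Z(r_j)$.
> 3. Answer *Surrogate* if $\hat\beta_Z\le\theta$, and *Independent* otherwise.

We read $a/0$ as $\infty$ when $a>0$, and we count $0/0$ as an error.

**Theorem 3.12 (Main theorem).** *Suppose Assumptions 3.1, 3.5, 3.8, 3.10, and 3.11 hold, and run Algorithm 2 with $\theta=\gamma_M/2$.*

*(a) With probability at least $1-e^{-\ell u^2/2}$, it answers Surrogate simultaneously for all surrogates that satisfy*
$$\rho:=\frac1{\underline\alpha_M}\left(\frac{2\epsilon}{\delta}+\frac{H_M\delta}{2}\right)\le\frac{\theta u}{4K^2}.\tag{3}$$

*(b) Let $I$ be an independent model. For all small enough $\delta$, the number $v=\theta m_I/B_I$ is positive, and the algorithm answers Independent with probability at least $1-e^{-\ell v^2/2}$.*

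This contains [1, Theorem 3.15]. There, $C/c$ is fixed and $\epsilon=o(\delta)$, so $\rho\to0$ and (3) holds for all small $\delta$. Neither restriction on $\delta$ depends on $\ell$. The error probability is at most $p$ as soon as
$$\ell\ge \frac{2\ln(1/p)}{\min\{u,v\}^2}.$$
This sample size stays bounded as $\delta\to0$ (Remark A.2).

**Robustness against leaked queries:** The event in part (a) depends only on the victim and the samples. So the conclusion holds even if the adversary sees every query before building the surrogate. The surrogate must still meet Definition 3.2 on those queries.

**A check using only the victim:** Let $\bar q_T$ and $\bar q_R$ be the averages of $q_M$ over the $t_j$ and the $r_j$. Summing (1) shows that a surrogate as in Lemma 3.9 is detected whenever
$$K^2(\bar q_T+\eta)<\theta(\bar q_R-\eta).$$
The lemma uses no derivatives. Hence this check remains valid for ReLU networks, and for tuples in $\mathcal Q$ that are only approximately stationary. It gives no control over false accusations.

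## 4 Comparison with the Original Proof

Both proofs are elementary. Table 1 shows which steps have been removed. In it, $\beta_F=E_{\mu_M}q_F/E_{\mathcal D_{exp}}q_F$.

| Step | Proof in [1] | This proof |
|---|---|---|
| Population ratio $\beta_F$ | Estimated for surrogates and independent models | Not used |
| Surrogate's mean responses | Two asymptotic estimates | Not used |
| Taylor expansion | Victim and independent model | Victim only |
| Shared stationary points | Estimated, leaving an $O(\delta)$ term | Discarded |
| Concentration in each case | Two sums, then their quotient | One tail of one sum |
| Non-degeneracy | Taken for granted for $M$ and $I$ | Assumed for $M$; $m_I>0$ is proved |

*Table 1: Steps in the two proofs of the main theorem.*

## 5 Conclusions

The correctness of CopyCop follows from a pointwise comparison between surrogate and victim, together with the sign of one mean for an independent model. The argument gives explicit error bounds and covers all accurate surrogates at once.

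We have kept the strong modeling assumptions of [1], notably uniform reconstruction accuracy and Assumption 3.11. Deriving them from a training procedure is a separate problem. Like the original theorem, ours concerns the ratio statistic and not the percentile variant used in the experiments of [1].

## A Remarks and Proofs

We use Hoeffding's inequality [10, Theorem 2] in the following form. If $\bar Y$ is the average of $\ell$ independent variables with values in an interval of length $L$, then for $s>0$,
$$P(\bar Y\le E\bar Y-s)\le e^{-2\ell s^2/L^2}.\tag{4}$$

**Proof of Theorem 3.6.** For a surrogate, the chain rule gives $\mathcal S(M)\subseteq\mathcal S(Z)$, so the algorithm never errs. For an independent model, the indicators of $t\notin\mathcal S(Z)$, for $t\in T$, have mean at least $\gamma_M$. An error requires all of them to vanish. Apply (4) with $s=\gamma_M$ and $L=1$. ∎

**Proof of Lemma 3.9.** Let $\mathbf h,\mathbf h^+$ be the victim's embeddings before and after the perturbation, and let $\hat{\mathbf h},\hat{\mathbf h}^+$ be their reconstructions. Since $\phi(\mathbf 0)=\mathbf 0$, applying $\phi$ scales each of $\|\hat{\mathbf h}^+-\hat{\mathbf h}\|$ and $\|\hat{\mathbf h}\|$ by a factor in $[c,C]$. Since $\epsilon\le\|\mathbf h\|/2$, the norm $\|\hat{\mathbf h}\|$ is within a factor $2$ of $\|\mathbf h\|$. So $q_{M'}(t)$ is within a factor $K$ of $\|\hat{\mathbf h}^+-\hat{\mathbf h}\|/\|\mathbf h\|$. By the triangle inequality, this quantity differs from $q_M(t)$ by at most $2\epsilon/\|\mathbf h\|\le\eta$. ∎

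**Proof of Theorem 3.12.**

*(a)* Apply (4) to the variables $\min\{g(r_j),1\}$. With probability at least $1-e^{-\ell u^2/2}$, the average of the $g(r_j)$ exceeds $u/2$. Fix such a sample, and any surrogate $M'$ satisfying (3).

We have $\eta\le\delta\rho\le1$, so Lemma 3.9 applies. Taylor's theorem gives $|q_M-\delta g|\le H_M\delta^2/(2\underline\alpha_M)=\delta\rho-\eta$. Substituting into (1),
$$\delta(g-\rho)/K\;\le\; q_{M'}\;\le\;K\delta(g+\rho).$$
Now $g(t_j)=0$ for every $j$, and $\rho\le u/4$. So the denominator of $\hat\beta_{M'}$ is positive, and
$$\hat\beta_{M'}\le\frac{K^2\rho}{u/2-\rho}\le\frac{4K^2\rho}{u}\le\theta .$$

*(b)* For each $t\notin\mathcal S(I)$, the quotient $q_I(t)/\delta$ has a positive limit as $\delta\to0$. By Fatou's lemma, the left side of (2), divided by $\delta$, has a positive lower limit. Hence $m_I>0$ for all small $\delta$, and so $v>0$.

Since $q_I\ge0$, Assumptions 3.5 and 3.11 give
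$$E_{\mu_M}[q_I]\;\ge\;\mu_M(t\notin\mathcal S(I))\cdot m_I\;\ge\;2\theta m_I .$$
So the independent variables $Y_j=q_I(t_j)-\theta q_I(r_j)\in[-B_I,B_I]$ have mean at least $\theta m_I$. By (4), their sum is positive with probability at least $1-e^{-\ell v^2/2}$. A positive sum means that $\hat\beta_I>\theta$. ∎

This completes the proof of the main theorem. The remarks below are not used in it.

**Remark A.1 (Assumption 3.10 cannot be dropped).** Let $M$ output a fixed nonzero vector, so that $\mathcal S(M)=\mathcal Q$, and take $\mu_M=\mathcal D_{exp}$. Assumptions 3.5 and 3.11 then hold with $\gamma_M=1$ for independent models whose stationary sets have probability zero. But the $t_j$ and the $r_j$ have the same law. So $\hat\beta_{M'}\to1>\theta$ almost surely as $\ell\to\infty$, for every surrogate with a finite, positive mean response. This happens however small $\epsilon$ is.

**Remark A.2 (The sample size stays bounded as $\delta\to0$).** The constant $u$ does not involve $\delta$. For an independent model, Taylor's theorem with step $\delta_0$ gives $\|\dot{\mathbf h}_I(t,0)\|\le2\overline\alpha_I/\delta_0+H_I\delta_0/2$. Applying it again with step $\delta$ gives
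$$B_I\le\frac{\delta}{\underline\alpha_I}\left(\frac{2\overline\alpha_I}{\delta_0}+H_I\delta_0\right).$$
The proof of part (b) shows that $m_I/\delta$ is bounded away from zero for small $\delta$. Hence so is $v$.

**Remark A.3 (Norm bounds on feasible graphs only).** Suppose the norm bounds in Assumption 3.1 hold only at $\tau=0$. Lemma 3.9 and part (a) are unchanged. In part (b), $q_I$ may be unbounded. However, the $Y_j$ still have a positive mean whenever the two expectations defining $\beta_I$ in [1] are finite. The weak law of large numbers then replaces (4), and the error probability still tends to zero as $\ell\to\infty$.
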